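\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CF}{\mathcal F}
\newcommand{\CS}{\mathcal S}
\newcommand{\CL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\oT}{\overline T}
\newcommand{\hr}{\widehat\rho}
\newcommand{\xm}{x_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\large\bf The least exact penalty parameter for the MPEC formulation\\ of zero-norm minimization}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
Bi, Liu and Pan proved that the MPEC formulation of zero-norm minimization has an exact penalty, with a threshold of unspecified size. We identify the least threshold $\rho^*$ for arbitrary data, and then determine its size for an $m\times n$ Gaussian matrix and a signal with $r\asymp n$ nonzero entries. For $m\ge r+\ln n$, and under mild conditions, $\rho^*$ is with high probability the larger of two numbers. One is exactly $1/\xm$, the reciprocal of the smallest nonzero modulus of the signal. The other is an explicit function of $(r,m,n)$, up to a constant factor. In particular, for $m\ge(1+\eta)r$ a parameter independent of the dimension makes the signal the only optimal $x$ of the penalty problem. For Gaussian or uniform amplitudes, the identity $\rho^*=1/\xm$ has a sharp phase transition at $m-r\sim\ln\binom nr/\ln n$. We also give upper bounds for Gaussian perturbations of a fixed matrix.

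\medskip
\noindent{\bf Key words:} zero-norm minimization; MPECs; exact penalty; least penalty parameter; phase transition.

\section{Introduction}

Given $A\in\R^{m\times n}$, $b\in\R^m$ and $\delta\ge0$, the zero-norm minimization problem is
\begin{equation}\label{l0}
\min_{x\in\R^n}\big\{\|x\|_0:\ \|Ax-b\|\le\delta\big\},
\end{equation}
where $\|x\|_0$ counts the nonzero entries of $x$. We write $\CF$ for its feasible set and $r$ for its optimal value, and suppose that $\CF\ne\emptyset$ and $r\ge1$. Bi, Liu and Pan \cite{BLP} rewrote (\ref{l0}) as the mathematical program with equilibrium constraints (MPEC)
\begin{equation}\label{mpec}
\min_{x,v}\big\{\ip{\one}{\one-v}:\ x\in\CF,\ \ip v{|x|}=0,\ 0\le v\le\one\big\}
\end{equation}
and based a decomposition method on the penalty problem
\begin{equation}\label{pen}
\min_{x,v}\big\{\ip{\one}{\one-v}+\rho\ip v{|x|}:\ x\in\CF,\ 0\le v\le\one\big\}.
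\end{equation}
Their main theorem \cite[Theorem 3.1]{BLP} says that (\ref{mpec}) and (\ref{pen}) have the same global solutions for all large $\rho$. The proof gives the threshold $1/\alpha$, where $\alpha$ is the infimum over $x\in\CF$ of the $r$th largest modulus of an entry of $x$. It shows only that $\alpha>0$. So it leaves open whether $\rho$ must be bounded, polynomial or exponential in the dimension.

Eliminating $v$ from (\ref{pen}) gives the capped-$l_1$ surrogate. Le Thi et al.\ \cite{LPLV} studied its equivalence with the zero-norm in regularized problems, and Liu, Bi and Pan \cite{LBP} extended the MPEC approach to a family of Lipschitz surrogates. For the constrained problem the threshold still rests on a constant such as $\alpha$. Recovery theorems for global minimizers of concave surrogates, such as \cite{CS,WC}, have hypotheses that force $m\ge2r$. On the other hand, Wu and Verd\'u \cite{WV} showed that stable decoding of random signals is possible from $(1+\eta)r$ measurements. Nonrigorous replica calculations suggest that concave surrogates can reach this limit \cite{ZMWWL,MRO}.

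In this paper we first give a formula for the least threshold $\rho^*$, valid for all data. It shows that $\rho^*\ge1/\xm$, where $\xm$ is the smallest nonzero modulus in a solution $x^*$ of (\ref{l0}). Our main result concerns a Gaussian matrix $A$ with $b=Ax^*$, $\delta=0$ and $r\asymp n$. Put
\begin{equation}\label{rhohat}
d:=m-r+1,\qquad
\hr:=\Big(1+\frac{d^2}n\Big)\sqrt{\frac{\ln(en/d)}{nd}}\ \binom nr^{1/d}.
\end{equation}
Under assumption (H) of Section 3, we prove that with high probability
\begin{equation}\label{main}
\max\{1/\xm,\ c\hr\}\ \le\ \rho^*\ \le\ \max\{1/\xm,\ C\hr\}.
\end{equation}
No constant multiplies $1/\xm$, so $\rho^*$ is known exactly whenever that term dominates. In that case the threshold of \cite{BLP} is too large by a factor of order at least $\sqrt{n/\ln n}$. For Gaussian or uniform amplitudes this happens already with $m=r+O(r/\ln r)$, and we locate the transition to three terms. To our knowledge, matching bounds for $\rho^*$ have not been given before.

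Several ideas in the proofs come from earlier work. A union bound over distances to column spans is standard in support recovery \cite{Wai}. Near the true support we verify the weighted null space condition of \cite{KXAH}, which is also used in \cite{BLP}. The second moment method was applied to sparse regression with binary coefficients in \cite{GZ,RXZ}. Here the coefficients are real and their number is close to $m$. We therefore apply the method to a random subspace, which removes the fluctuations caused by the singular values of $A$. We then convert the approximate solutions it provides into exact ones with a small $l_1$ tail.

In what follows, $\|\cdot\|$ is the Euclidean or spectral norm and $\one$ is the vector of ones. For $T\subseteq\{1,\dots,n\}$, we write $\oT$ for its complement, $x_T$ and $A_T$ for the corresponding subvector and column submatrix, and $\Pi_T$ for the projector onto the orthogonal complement of the range of $A_T$. The pseudoinverse of $W$ is $W^\dagger$. A standard Gaussian vector or matrix has independent $N(0,1)$ entries.

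\section{Least penalty parameter}

In this section the data are arbitrary. Let $\CS^*$ and $\CS^*_\rho$ be the global solution sets of (\ref{mpec}) and (\ref{pen}). The set $\CS^*$ consists of the pairs $(x,\one-{\rm sign}|x|)$ with $x\in\CF$ and $\|x\|_0=r$, and the objective of (\ref{pen}) equals $r$ on it. For fixed $x$, the minimum of that objective over $v$ is
\begin{equation}\label{Phi}
\Phi_\rho(x):=\sum_{i=1}^n\min\{1,\rho|x_i|\}=|T|+\rho\|x_{\oT}\|_1,
\qquad T=\{i:\rho|x_i|>1\}.
\end{equation}
The minimizing $v$ is unique if no $\rho|x_i|$ equals $1$. This link between capped and trimmed $l_1$-norms is well known; see \cite{BCM}. For $0\le j<r$ define
\[
\theta_j:=\min\big\{\|x_{\oT}\|_1:\ x\in\CF,\ |T|=j\big\}.
\]
The minimum is attained, because $\{x_{\oT}:x\in\CF\}=\{y:\|\Pi_T(A_{\oT}y-b)\|\le\delta\}$ is closed. It is positive because $j<r$.

\begin{theorem}\label{formula}
We have $\CS^*_\rho=\CS^*$ if and only if
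\[
\rho>\rho^*:=\max_{0\le j<r}\frac{r-j}{\theta_j}.
\]
\end{theorem}
\begin{proof}
If $\rho\le\rho^*$, there are $x\in\CF$ and $T$ with $|T|<r$ and $|T|+\rho\|x_{\oT}\|_1\le r$. Let $v$ be the indicator vector of $\oT$. Then $(x,v)$ has objective value at most $r$ in (\ref{pen}), and it is not in $\CS^*$ since $x_{\oT}\ne0$. Hence $\CS^*_\rho\ne\CS^*$.

Let $\rho>\rho^*$, $x\in\CF$, and take $T$ from (\ref{Phi}). If $|T|<r$, then $\Phi_\rho(x)\ge|T|+\rho\theta_{|T|}>r$. Otherwise $\Phi_\rho(x)\ge r$, with equality only if $|T|=r$ and $x_{\oT}=0$. In that case $x$ solves (\ref{l0}) and the only minimizing $v$ is $\one-{\rm sign}|x|$. Hence $\CS^*_\rho=\CS^*$.
\end{proof}

For any solution $x^*$ of (\ref{l0}) we have $\theta_{r-1}\le\xm$, and also $\theta_j\ge(r-j)\alpha$. Therefore
\begin{equation}\label{trivial}
1/\xm\le\rho^*\le1/\alpha .
\end{equation}

\begin{remark}\label{rem}
(a) The number $\rho^*$ also governs surrogates such as SCAD and MCP. Let $\varphi$ be concave and nondecreasing on $[0,\infty)$, with $\varphi(0)=0$ and finite slope $\lambda$ at $0$, and let it first reach its maximum $1$ at the point $1$. Then $\Phi_\rho(x)\le\sum_i\varphi(\rho|x_i|)\le\Phi_{\lambda\rho}(x)$. So this surrogate has the optimal value and the solutions of (\ref{l0}) if $\rho>\rho^*$. Its optimal value is below $r$ if $\rho<\max\{1/\xm,\rho^*/\lambda\}$.

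(b) Small noise changes $\rho^*$ little. Let $A$ have full row rank, let $\rho^*$ belong to the data $(A,b,0)$, and consider data $(A,b',\delta)$ with $\|b'-b\|\le\delta$. The new feasible set contains the old one and lies within $l_1$-distance $\eta:=2\delta\sqrt n\|A^\dagger\|$ of it. So each $\theta_j$ decreases by at most $\eta$. If $\eta<1/\rho^*$, then $r$ is unchanged and the reciprocal of the new threshold lies in $[1/\rho^*-\eta,\,1/\rho^*]$.
\end{remark}

\section{Upper bound for the least penalty parameter}

From now on $\delta=0$, $b=Ax^*$ and $A=A_0+G$. Here $G$ is standard Gaussian, $A_0$ is fixed, and $x^*$ is a fixed vector whose support $I^*$ has size $r$, with $1\le r<m<n$. Lemma \ref{dist}(a) below shows that almost surely $x^*$ is the only solution of (\ref{l0}), so this use of $r$ agrees with the earlier one. We need three known facts.
\begin{description}
\item[(F1)] If $g\in\R^\nu$ is Gaussian with identity covariance and any mean, then $\PP(\|g\|\le u)\le(u\sqrt{e/\nu})^\nu$. This follows by multiplying the maximal density by the volume of the ball.
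\item[(F2)] For $k\le l$, the singular values of a standard Gaussian $k\times l$ matrix lie within $\sqrt k+u$ of $\sqrt l$ with probability at least $1-2e^{-u^2/2}$ \cite{DS}.
\item[(F3)] For $y_1,\dots,y_N\in\R^\nu$ with $N\ge\nu$, the convex hull $D$ of the points $\pm y_i$ satisfies ${\rm vol}(D)^{1/\nu}\le C\nu^{-1}\sqrt{\ln(eN/\nu)}\,\max_i\|y_i\|$, with an absolute constant $C$ \cite{CP}.
\end{description}
We also use that deleting the $k$ entries of largest modulus from a vector $y$ leaves a vector of Euclidean norm at most $\|y\|_1/\sqrt{k+1}$.

\begin{lemma}\label{dist}
{\rm(a)} If $\nu\ge1$, $|T|\le m-\nu$ and $I^*\not\subseteq T$, then
\[
\PP\big(\|\Pi_Tb\|\le u\|x^*_{\oT}\|\big)\le(u\sqrt{e/\nu})^\nu.
\]
{\rm(b)} Let $x\in\CF$ and $|T|=r-p$ with $p\ge1$. There is $T'\supseteq T$ of size $r-\lceil p/2\rceil$ with
\[
\|\Pi_{T'}b\|\le\sqrt{2/p}\,\|A\|\,\|x_{\oT}\|_1,\qquad
|I^*\setminus T'|\ge|I^*\setminus T|/2\ge p/2 .
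\]
\end{lemma}
\begin{proof}
Given $A_T$, the vector $\Pi_Tb/\|x^*_{\oT}\|=\Pi_TA_{\oT}x^*_{\oT}/\|x^*_{\oT}\|$ is Gaussian with identity covariance in a space of dimension at least $\nu$. So (a) follows from (F1). For (b), add to $T$ the indices of the $\lfloor p/2\rfloor$ largest entries of $|x_{\oT}|$, and note that $\|\Pi_{T'}b\|\le\|A\|\|x_{\overline{T'}}\|$.
\end{proof}

This already gives a bound for all dimensions, all $A_0$ and all signals.

\begin{proposition}\label{smooth}
For $0<\eta<1$, with probability at least $1-\eta$,
\[
\rho^*\le\frac{2\sqrt e\,\|A\|}{\sqrt d\,\xm}\Big(\frac{(en/r)^r}{\eta}\Big)^{1/d}.
\]
\end{proposition}
\begin{proof}
There are at most $N=(en/r)^r$ sets of size less than $r$. Apply Lemma \ref{dist}(a) to each, with $\nu=d$ and $u=\sqrt{d/e}\,(\eta/N)^{1/d}$. Outside an event of probability $\eta$, part (b) gives $u\sqrt{p/2}\,\xm\le\sqrt{2/p}\,\|A\|\theta_{r-p}$ for all $p$. Now use Theorem \ref{formula}.
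\end{proof}

For the sharp result, let $x_{(1)}\le\dots\le x_{(r)}$ be the nonzero moduli of $x^*$. In the rest of the paper we assume, for a fixed $K\ge2$, that
\[
\begin{gathered}
r\ge n/K,\qquad r+\ln n\le m\le(1-1/K)n,\qquad \|A_0\|\le K\sqrt n,\\
\|x^*\|\le K\sqrt n,\qquad x_{(i)}\ge K^{-1}(i/n)^K\quad(1\le i\le r).
\end{gathered}\tag{H}
\]
The second line fixes the scale of $x^*$ and limits the number of very small entries. It holds for signals with entries in $\{0,\pm1\}$, and Section 5 verifies it for random amplitudes. The letters $c,C$ denote positive constants that depend only on $K$ and may change from line to line. We take $n$ large, and ``w.h.p.'' means with probability tending to one, uniformly under (H).

We record some consequences of (H). We have $cn\le\ln\binom nr\le n$ and $n^{1/d}\le e$. By (F2), $\|A\|\le C\sqrt n$ w.h.p. Moreover,
\begin{equation}\label{tail}
\|x^*_{\oT}\|\ge c\sqrt\ell\,(\ell/n)^K\quad\text{if }|I^*\setminus T|\ge\ell/2,
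\end{equation}
\begin{equation}\label{size}
c\le(d/n)^{3/2}\binom nr^{1/d}\le\hr\le C\binom nr^{1/d}.
\end{equation}
For $1\le p\le r$ and $\nu=d+p-1$ we have
\begin{equation}\label{binom}
\binom n{r-p}^{1/\nu}\le C\binom nr^{1/\nu},\qquad
p\binom nr^{1/\nu}\le C\Big(1+\frac{d^2}n\Big)\binom nr^{1/d}.
\end{equation}
The first bound follows from $\binom n{r-p}\le C^p\binom nr$. For the second, $p\binom nr^{1/\nu-1/d}$ is at most $pe^{-cn(p-1)/d^2}$ when $p-1\le d$, and at most $ne^{-cn/d}\le Cd^2/n$ otherwise.

The next lemma is of a known type \cite{SST,BC}. We prove it by the random direction argument of \cite{SST}.

\begin{lemma}\label{smin}
Let $W$ be a fixed $k\times l$ matrix plus a standard Gaussian one, where $l\le k$, and put $\nu=k-l+1$. Its least singular value satisfies $\PP(\sigma_{\min}(W)\le u)\le(Cu\sqrt k/\nu)^{\nu/2}$.
\end{lemma}
\begin{proof}
For a unit vector $y$, let $D(y)$ be the distance from $Wy$ to $W(y^\perp)$. The vector $Wy$ is independent of the restriction of $W$ to $y^\perp$. So (F1) gives $\PP(D(y)\le u)\le(u\sqrt{e/\nu})^\nu$, and hence $\E D(y)^{-\nu/2}\le2(e/\nu)^{\nu/4}$. If $z$ is a unit right singular vector for $\sigma_{\min}(W)$, then $|\ip zy|D(y)\le\sigma_{\min}(W)$. For $y$ uniform on the sphere and $g\in\R^l$ standard Gaussian,
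\[
\E_y|\ip zy|^{\nu/2}=\E|g_1|^{\nu/2}\big/\E\|g\|^{\nu/2}\ge(c\nu/k)^{\nu/4}.
\]
Thus $\E\,\sigma_{\min}(W)^{-\nu/2}\le(C\sqrt k/\nu)^{\nu/2}$, and Markov's inequality finishes the proof.
\end{proof}

We now verify the null space condition for all zero-one weights close to the optimal one.

\begin{lemma}\label{nsc}
There is $\gamma_0=\gamma_0(K)>0$ such that w.h.p.\ the following holds. If $|T|\le r$ and $1\le|I^*\setminus T|\le\gamma_0d^4/n^3$, then
\[
\|h_{I^*\setminus T}\|_1<\|h_{\overline{I^*\cup T}}\|_1\quad\text{for all }0\ne h\in{\rm Null}(A).
\]
\end{lemma}
\begin{proof}
Take $\gamma_0\le1/16$. We may suppose $d^4\ge16n^3$, since otherwise there is no such $T$. Put $k=\lfloor d^2/(8n)\rfloor$, so that $k\ge d^2/(16n)$ and $2k\le d/4$. There are at most $(en/(2k))^{2k}\le e^d$ sets $Q\supseteq I^*$ of size $r+2k$, and each has $m-|Q|+1\ge d/2$. By Lemma \ref{smin}, w.h.p.\ $\sigma_{\min}(A_Q)\ge cd/\sqrt n$ for all of them.

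Let $\ell=|I^*\setminus T|$ and $J=\overline{I^*\cup T}$. Since $|T\setminus I^*|\le\ell\le k$, one of these sets $Q$ contains $I^*\cup T$ and the indices of the $k$ largest entries of $|h_J|$. From $A_Qh_Q=-A_{\overline Q}h_{\overline Q}$ we get
\[
\|h_Q\|\le\frac{Cn}d\|h_{\overline Q}\|\le\frac{Cn}{d\sqrt k}\|h_J\|_1 .
\]
Hence $h_J\ne0$ and $\|h_{I^*\setminus T}\|_1\le\sqrt\ell\|h_Q\|\le C\sqrt{\gamma_0}\|h_J\|_1$. Choose $\gamma_0$ with $C\sqrt{\gamma_0}<1$.
\end{proof}

For sets far from $I^*$ we use a volume estimate, which produces the quantity $\hr$.

\begin{lemma}\label{far}
Let $A_0=0$. W.h.p., for all $p\ge1$, all $T$ of size $r-p$ and all $x\in\CF$ with $\|x_{\oT}\|\le\|x^*_{\oT}\|/2$, we have $\|x_{\oT}\|_1\ge cp\|x^*_{\oT}\|/(\sqrt n\,\hr)$.
\end{lemma}
\begin{proof}
Fix $T$, and put $\nu=d+p-1$ and $y=x^*_{\oT}/\|x^*_{\oT}\|$. Given $A_T$, we may regard $B=\Pi_TA_{\oT}$ as a standard Gaussian matrix with $\nu$ rows. Write $B=gy^{\mathsf T}+B_0$ with $g=By$. Then $g$ is independent of $B_0$, and every $x\in\CF$ satisfies
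\[
\big(\|x^*_{\oT}\|-\ip y{x_{\oT}}\big)\,g=B_0x_{\oT}.
\]
So an $x$ as in the statement forces $g\in(2\|x_{\oT}\|_1/\|x^*_{\oT}\|)D$, where $D$ is the image of the unit $l_1$-ball under $B_0$.

Each column of $B_0$ is distributed as a multiple of $g$ by a factor at most one, and $\E\|g\|^\nu\le(2\nu)^{\nu/2}$. With $L=\ln(en/d)$, (F3) therefore gives
\[
\PP(g\in uD)\le u^\nu\,\E\,{\rm vol}(D)\le n\big(Cu\sqrt{L/\nu}\big)^\nu .
\]
Take $u=C^{-1}\sqrt{\nu/L}\,\big(n^3\binom n{r-p}\big)^{-1/\nu}$. The sum of these probabilities over $T$ and $p$ is at most $1/n$. Finally, $u\ge cp/(\sqrt n\,\hr)$ by (\ref{binom}) and $\nu\ge d$.
\end{proof}

\begin{theorem}\label{upper}
Assume {\rm(H)}. W.h.p., $x^*$ is the only minimizer of $\Phi_\rho$ over $\CF$ for all $\rho>C\binom nr^{1/d}$. If $A_0=0$, the same holds for all $\rho>C\hr$.
\end{theorem}
\begin{proof}
A set $T'$ with $|T'|<r$ and $|I^*\setminus T'|\le\gamma n$ differs from $I^*$ in at most $2\gamma n$ places. Fix $\gamma=\gamma(K)>0$ so that there are at most $\binom nr^{1/2}$ such sets. By Lemma \ref{dist}(a), a union bound and $n^{1/d}\le e$, w.h.p.\ all of them satisfy
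\begin{equation}\label{ev1}
\|\Pi_{T'}b\|\ge c\sqrt d\,\binom nr^{-1/(2d)}\|x^*_{\overline{T'}}\|.
\end{equation}
Similarly, using $\nu=d+p'-1$ and (\ref{binom}), w.h.p.\ all sets $T'$ of size $r-p'$, for all $p'\ge1$, satisfy
\begin{equation}\label{ev2}
\|\Pi_{T'}b\|\ge c\sqrt{p'}\,\binom nr^{-1/d}\|x^*_{\overline{T'}}\|.
\end{equation}
We work on these events and those of the preceding lemmas. None of them depends on $\rho$.

Suppose that $x\in\CF$, $x\ne x^*$ and $\Phi_\rho(x)\le\Phi_\rho(x^*)$. We shall bound $\rho$. Take $T$ from (\ref{Phi}), and put $p=r-|T|$ and $\ell=|I^*\setminus T|$. Since $\Phi_\rho(x^*)\le r$,
\[
\|x_{\oT}\|_1\le p/\rho,\qquad\|x_{\oT}\|\le\sqrt n/\rho .
\]
Since $x^*$ is the only solution of (\ref{l0}), we have $1\le p\le\ell$. Let $T'$ be given by Lemma \ref{dist}(b), so that $\|\Pi_{T'}b\|\le C\sqrt{np}/\rho$.

{\it Case 1: $\ell\le\gamma_0d^4/n^3$.} Let $h=x-x^*$. The indices in $T$ contribute nonnegative terms to $\Phi_\rho(x)-\Phi_\rho(x^*)$. Lemma \ref{nsc} then gives
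\[
\Phi_\rho(x)-\Phi_\rho(x^*)\ge\rho\|h_{\overline{I^*\cup T}}\|_1-\rho\|h_{I^*\setminus T}\|_1>0.
\]
So this case cannot occur.

{\it Case 2: $\gamma_0d^4/n^3<\ell\le\gamma n$.} By (\ref{ev1}), (\ref{tail}) and $p\le\ell$,
\[
\rho\le C(n/d)^{4K+1/2}\binom nr^{1/(2d)}.
\]
As $\binom nr^{1/(2d)}\ge e^{cn/d}$, the right side is at most $C\hr$ by (\ref{size}).

{\it Case 3: $\ell>\gamma n$.} By (\ref{tail}), $\|x^*_{\oT}\|\ge\|x^*_{\overline{T'}}\|\ge c\sqrt n$. So (\ref{ev2}) gives $\rho\le C\binom nr^{1/d}$. Now let $A_0=0$. If $\|x_{\oT}\|>\|x^*_{\oT}\|/2$, then $\rho\le C$. Otherwise Lemma \ref{far} gives $p/\rho\ge cp/\hr$. In both situations $\rho\le C\hr$, by (\ref{size}).

Since $\hr\le C\binom nr^{1/d}$, both assertions follow.
\end{proof}

\section{Lower bound for the least penalty parameter}

In this section $A_0=0$, and we construct feasible points that are very close to vectors with fewer than $r$ nonzero entries. Fix $j<r$ with $\nu:=m-j\le c_0n$, and put
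\begin{equation}\label{deft}
t:=C_1\sqrt{\nu/n}\,\binom nj^{-1/\nu},\qquad L:=\ln(en/\nu).
\end{equation}
We shall choose $C_1=C_1(K)\ge1$ large, and then $c_0=c_0(K)$ small. The constants $c,C$ in the three lemmas below do not depend on these two choices. We have $\nu\ge\ln n$, $j\ge n/(2K)$ and $\ln\binom nj\ge cn$. Hence $t\le C_1e^{-cn/\nu}$, and $(n/\nu)t^{1/5}$ is as small as we wish once $c_0$ is small. In particular we assume $t\le1/2$.

We use three more known facts.
\begin{description}
\item[(F4)] If $Y$ has an even quasi-concave density or is centered Gaussian, and $D$ is a symmetric convex set, then $\PP(Y+y\in D)\le\PP(Y\in D)$ for all $y$ \cite{And}.
\item[(F5)] The projection of a uniform unit vector of $\R^j$ onto a fixed subspace of dimension $l$, $1\le l<j$, has norm at most $s$ with probability at most $(s\sqrt{ej/l})^l$ \cite{DG}.
\item[(F6)] Let $h_1,\dots,h_N$ have norms at most $2$ and mutual distances at least $1/2$, and let $g$ be standard Gaussian. Then $\max_i\ip g{h_i}\ge c\sqrt{\ln N}$ with probability at least $1-N^{-c}$. This is Sudakov's minoration combined with Gaussian concentration \cite{LT}.
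\end{description}

Let $E=(x^*)^\perp$. The vector $b$ is independent of the restriction of $A$ to $E$. Put
\[
\CL:=\{h\in E:\ Ah\in\R b\},
\]
and let $g_0$ be the projection of $A^{\mathsf T}b/\|b\|$ onto $E$. Then $b$, $g_0$ and $\CL$ are independent. The vector $g_0$ is standard Gaussian in $E$, and $\CL$ is a uniformly distributed subspace of codimension $m-1$ in $E$. Moreover,
\begin{equation}\label{lift}
A(h+\kappa x^*)=\big(\ip{g_0}h+\kappa\|b\|\big)\,b/\|b\|\qquad(h\in\CL,\ \kappa\in\R).
\end{equation}
Let $P$ be the projector onto the orthogonal complement of $\CL$ in $E$, and let $F(s)=\PP(\|Pz\|\le s)$ for a fixed unit vector $z\in E$.

For $|T|=j$, let $V_T$ be the projection onto $E$ of the coordinate subspace $\R^T$. It has dimension $j$, since $x^*\notin\R^T$. Let $\pi$ be the law of a pair $(T,z)$ in which $T$ is a uniform set of size $j$ and $z$ is a uniform unit vector of $V_T$. We study the random measure
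\[
\mu(\,\cdot\,):=\pi\big(\,\cdot\,\cap\{\|Pz\|\le t\}\big)/F(t),
\]
whose total mass $Z$ has mean one.

Let $\xi$ consist of the first $m-1$ coordinates of a uniform unit vector in $\R^{n-2}$, and put $F_1(s)=\PP(\|\xi\|\le s)$.

\begin{lemma}\label{two}
Let $z,z'\in E$ be unit vectors, $q=\ip z{z'}$ and $\tau=\sqrt{1-q^2}>0$. Then
\[
R(q):=\frac{\PP(\|Pz\|\le t,\ \|Pz'\|\le t)}{F(t)^2}\le\frac{2F_1(t/\tau)}{F_1(t)}\le2\tau^{-(m-1)} .
\]
\end{lemma}
\begin{proof}
Write $z'=qz+\tau w$. By rotation invariance we may fix $P$, identify its range with $\R^{m-1}$, and let $(z,w)$ be a uniform orthonormal pair. The densities $f$ of $Pz$ and $f_1$ of $\xi$ are proportional to $(1-\|y\|^2)_+^{(n-m-2)/2}$ and $(1-\|y\|^2)_+^{(n-m-3)/2}$. The normalizing factor of $f_1$ is the smaller one, so $F_1(t)\le(1-t^2)^{-1/2}F(t)$.

Given $z$, with $y=Pz$ and $\|y\|\le t$, the vector $Pw$ has the law of $(I-yy^{\mathsf T})^{1/2}\xi$. Its density is even, quasi-concave and at most $(1-t^2)^{-1/2}f_1$. By (F4),
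\[
\PP(\|qy+\tau Pw\|\le t\mid z)\le(1-t^2)^{-1/2}F_1(t/\tau).
\]
This proves the first inequality. The second holds because $f_1$ is radially nonincreasing.
\end{proof}

\begin{lemma}\label{second}
For a suitable $C_1$ and all small $c_0$, $Z\to1$ in probability, and w.h.p.
\[
(\mu\otimes\mu)\big\{|\ip z{z'}|>1/2\big\}\le e^{-2\nu}.
\]
\end{lemma}
\begin{proof}
Let $(T,z)$ and $(T',z')$ be independent with law $\pi$, and define $q$ and $\tau$ as in Lemma \ref{two}. Then $\E Z^2=\E R(q)$, and the mean of the quantity in the display is $\E[R(q);|q|>1/2]$.

{\it The law of $q$.} Let $a$ be the norm of the projection of $z$ onto $V_{T'}$. Then $q=au$, where $u$ is independent of $a$ and has density $c_j(1-u^2)^{(j-3)/2}$ on $[-1,1]$, with $c_j\le\sqrt n$.

Put $k=|T\setminus T'|$. The space $V_T$ has a subspace of dimension $j-k$ in common with $V_{T'}$. It also contains $\R^{T\setminus T'}\cap E$, which has dimension at least $k-1$ and is orthogonal to $V_{T'}$. Since $k/j-(1-j/n)\to0$ in probability, it follows that $a^2-j/n\to0$ in probability.

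Given $T$, at most $n^2$ sets $T'$ have $k\le1$. For $l\ge1$, at most $n^2(en/l)^{2l}$ have $k=l+1$. By (F5), for $s>0$,
\begin{equation}\label{Lam}
\PP(1-a^2\le s^2)\le\frac{n^2}{\binom nj}\Big(1+\sum_{l=1}^{j-1}\big((en/l)^{5/2}s\big)^l\Big)
\le\Lambda(s):=\frac{n^3\exp(3ns^{2/5})}{\binom nj},
\end{equation}
where we used $(ey/l)^l\le e^y$ with $y=ns^{2/5}$. The variable $1-u^2$ has density proportional to $y^{(j-3)/2}(1-y)^{-1/2}$. The second factor is increasing, so $\PP(1-u^2\le s^2)\le s^{j-1}$. As $\tau\le s$ forces both $1-a^2\le s^2$ and $1-u^2\le s^2$, we get
\begin{equation}\label{tau}
\PP(\tau\le s)\le\Lambda(s)s^{j-1}.
\end{equation}

Fix $\tau_0=\tau_0(K)\le1/2$ with $\Lambda(\tau_0)\le\binom nj^{-3/4}$, and take $c_0$ so small that $\sqrt t<\tau_0$. We split $\E R(q)$ into four parts, using $m-1=(j-1)+\nu$.

{\it Part 1: $|q|\le M/\sqrt n$, with $M$ fixed.} Here $R(q)$ is bounded by Lemma \ref{two}. So we may discard an event of probability $o(1)$ and suppose that $a^2=j/n+o(1)$. Given $a$, the density of $q$ on this range is then $(1+o(1))$ times the $N(0,1/n)$ density, uniformly. The same is true for the inner product $q_0$ of two independent uniform unit vectors of $E$. But $\E R(q_0)=1$, because the set $\{\|Pz\|\le t\}$ has spherical measure $F(t)$ for every $\CL$. Hence this part is at most $1+o(1)$.

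{\it Part 2: $|q|>M/\sqrt n$ and $\tau\ge\tau_0$, with any $M\ge0$.} On this range
\[
\frac{1-u^2}{1-a^2u^2}\le e^{-(1-a^2)u^2},\qquad\frac1{1-a^2u^2}\le e^{u^2/\tau_0^2}.
\]
So the product of $R(q)$ and the density of $u$ is at most
\[
2\sqrt n\,\exp\Big(-\frac{u^2}2\Big[(j-3)(1-a^2)-\frac{\nu+2}{\tau_0^2}\Big]\Big).
\]
If $1-a^2>\tau_0^2$ and $c_0$ is small, the bracket is at least $cn$, and we integrate over $|u|>M/\sqrt n$. The other values of $a$ have probability at most $\Lambda(\tau_0)$, and for them the integral is at most $4\sqrt n\,e^{C\nu}$. For small $c_0$ this part is therefore at most $Ce^{-cM^2}+e^{-cn}$.

{\it Part 3: $\sqrt t\le\tau<\tau_0$.} Write $\tau^{-(m-1)}=(m-1)\int_\tau^\infty s^{-m}ds$. By (\ref{tau}) and (\ref{deft}), for small $c_0$ this part is at most
\[
2n\Lambda(\tau_0)\int_{\sqrt t}^\infty s^{-\nu-1}ds\le2n\binom nj^{-1/4}(n/\nu)^{\nu/4}\le e^{-cn}.
\]

{\it Part 4: $\tau<\sqrt t$.} Take $\xi$ independent of $\tau$. By (\ref{tau}),
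\[
\E\big[F_1(t/\tau);\tau<\sqrt t\big]=\PP\big(\tau\le t/\|\xi\|,\ \tau<\sqrt t\big)
\le\Lambda(\sqrt t)\,t^{j-1}\,\E\|\xi\|^{-(j-1)}.
\]
The variable $\|\xi\|^2$ has the beta law with parameters $(m-1)/2$ and $w:=(n-m-1)/2\ge cn$. With ${\rm B}$ the beta function,
\[
\E\|\xi\|^{-(j-1)}=\frac{{\rm B}(\frac\nu2,w)}{{\rm B}(\frac{m-1}2,w)},\qquad
F_1(t)\ge\frac{2t^{m-1}e^{-nt^2}}{n\,{\rm B}(\frac{m-1}2,w)}.
\]
Also ${\rm B}(\frac\nu2,w)\le\Gamma(\frac\nu2)(w-1)^{-\nu/2}\le(C\nu/n)^{\nu/2}$. By the first inequality of Lemma \ref{two}, this part is at most
\[
n\,e^{nt^2}\Lambda(\sqrt t)\,t^{-\nu}(C\nu/n)^{\nu/2}\le n^4\exp(4nt^{1/5})\,(C_2/C_1)^\nu
\]
for some $C_2=C_2(K)\ge1$. Take $C_1=e^8C_2$, and $c_0$ so small that $4nt^{1/5}\le\nu$. Since $n\le e^\nu$, the bound is at most $e^{-3\nu}$.

Letting $n\to\infty$ and then $M\to\infty$ gives $\E Z^2\to1$, so $Z\to1$ in probability. Parts 2--4 with $M=\sqrt n/2$ give $\E[R(q);|q|>1/2]\le2e^{-3\nu}$ for small $c_0$. Markov's inequality yields the second assertion.
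\end{proof}

The next step moves $z$ into $\CL$ at a small $l_1$ cost outside $T$. Call $(T,z)$ {\it correctable} if there are $h\in\CL$ and $\kappa\in\R$ with
\begin{equation}\label{corr}
\|h-z\|\le1/4,\qquad\|(h+\kappa x^*)_{\oT}\|_1\le C_3\,t\sqrt{\nu/L}.
\end{equation}

\begin{lemma}\label{correct}
For a suitable $C_3=C_3(K)$ and all small $c_0$, the expected $\mu$-measure of the pairs that are not correctable tends to zero.
\end{lemma}
\begin{proof}
With $\pi$-probability tending to one, the set $J=\overline{I^*\cup T}$ has at least $cn$ elements. Fix such a pair $(T,z)$. By Fubini's theorem it suffices to show that the pair is correctable w.h.p., conditionally on $\|Pz\|\le t$.

Write $\CL$ as the kernel of a standard Gaussian map $E\to\R^{m-1}$. Let $g$ be the image of $z$, let $W$ be the restriction of the map to $E\cap z^\perp$, and put $\zeta=W^\dagger g$. Then
\[
\CL={\rm Null}(W)\oplus\R(z-\zeta),\qquad\|Pz\|=\|\zeta\|/\sqrt{1+\|\zeta\|^2}.
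\]
The law of $({\rm Null}(W),\zeta)$ is invariant under the orthogonal group of $E\cap z^\perp$. This group acts transitively on pairs made of a subspace of given dimension and a unit vector normal to it. So $\|\zeta\|$ is independent of $({\rm Null}(W),\zeta/\|\zeta\|)$. Conditionally on $\|\zeta\|=s$, where $s\le2t$, we may therefore take
\[
\CL=\{\lambda z+y:\ \lambda\in\R,\ y\in E\cap z^\perp,\ \lambda\beta g+Wy=0\},\qquad\beta=s/\|W^\dagger g\|,
\]
with $(g,W)$ unconditioned. W.h.p.\ $c\sqrt n\le\|g\|\le C\sqrt n$ and $\|W\|\le C\sqrt n$, so that $\beta\le Ct$.

Let $W_1$ be the restriction of $W$ to $V_T\cap z^\perp$. Let $\Pi$ be the projector onto the orthogonal complement of its range; it has rank $\nu$. W.h.p.\ $\|\Pi g\|\le2\sqrt\nu$, and $\sigma_{\min}(W_1)\ge c\nu/\sqrt n$ by Lemma \ref{smin}.

The space $\R^J$ lies in $E$ and is orthogonal to $V_T$. So, given $g$ and $W_1$, the restriction of $\Pi W$ to $\R^J$ is a standard Gaussian $\nu\times|J|$ matrix. We write it in an orthonormal basis whose first vector is $-\Pi g/\|\Pi g\|$. Let $J_0$ index the $2\nu$ entries of largest modulus in its first row, and let $y_1\in\R^{J_0}$ consist of these entries. The number of entries of that row with modulus above $\sqrt L/2$ is binomial, with mean at least $cne^{-L/2}\ge4\nu$ for small $c_0$. Hence w.h.p.\ $\|y_1\|\ge\sqrt{\nu L/2}$.

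The kernel in $\R^{J_0}$ of the other $\nu-1$ rows is a uniform subspace of dimension $\nu+1$, independent of $y_1$. So the projection $y_0$ of $y_1$ onto it has $\|y_0\|\ge\|y_1\|/2$ w.h.p. Since $\ip{y_1}{y_0}=\|y_0\|^2$, the vector $y=\beta\|\Pi g\|\,y_0/\|y_0\|^2$ satisfies
\[
\Pi(\beta g+Wy)=0,\qquad\|y\|\le Ct/\sqrt L,\qquad\|y\|_1\le Ct\sqrt{\nu/L}.
\]
Thus there is $z_1\in V_T\cap z^\perp$ with $W_1z_1=-(\beta g+Wy)$, and $\|z_1\|\le Ctn/\nu$. The vector $h=z+z_1+y$ lies in $\CL$, and $\|h-z\|\le1/4$ for small $c_0$. Finally, $z+z_1\in V_T$, so $z+z_1+\kappa x^*\in\R^T$ for some $\kappa$. Then $\|(h+\kappa x^*)_{\oT}\|_1=\|y\|_1$, which proves (\ref{corr}).
\end{proof}

\begin{theorem}\label{lower}
Assume {\rm(H)} and $A_0=0$. Then w.h.p.\ $\rho^*\ge c\hr$.
\end{theorem}
\begin{proof}
Fix $C_1,C_3,c_0$ as in the lemmas. If $d>c_0n/2$, then $\hr\le C$, while $\rho^*\ge1/\xm\ge\sqrt r/\|x^*\|\ge c$. So let $d\le c_0n/2$. Take $p=\lceil d^2/n\rceil$ and $j=r-p$. Then $\nu=d+p-1$ lies in $[d,2d]$, and the lemmas apply.

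W.h.p.\ the correctable pairs have $\mu$-measure at least $1/2$ and the bound of Lemma \ref{second} holds. Fix such an $\CL$. Draw $N=\lceil e^{\nu/2}\rceil$ independent pairs from the normalized restriction of $\mu$ to the correctable pairs. The chance that two of them have $|\ip z{z'}|>1/2$ is at most $4N^2e^{-2\nu}<1$. So there exist $N$ correctable pairs $(T_i,z_i)$ whose vectors $z_i$ are at mutual distances at least $1$. The corresponding vectors $h_i$ in (\ref{corr}) have norms at most $5/4$ and mutual distances at least $1/2$.

Recall that $g_0$ is independent of $(\CL,b)$. By (F4), applied to a cube in $\R^N$, and by (F6), w.h.p.\ there is an $i$ for which
\[
\lambda:=\ip{g_0}{h_i}+\kappa_i\|b\|\quad\text{satisfies}\quad|\lambda|\ge c\sqrt\nu .
\]
By (\ref{lift}), the point $x=\|b\|(h_i+\kappa_ix^*)/\lambda$ is feasible. W.h.p.\ $\|b\|\le Cn$, and then (\ref{corr}) and (\ref{deft}) give
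\[
\theta_j\le\|x_{\overline{T_i}}\|_1\le\frac{Cnt}{\sqrt L}\le C\sqrt{\frac{n\nu}L}\,\binom nj^{-1/\nu}.
\]
Now $\binom nj\ge c^p\binom nr$ and $(1/d-1/\nu)\ln\binom nr\le n(p-1)/d^2\le1$. Hence $\binom nj^{1/\nu}\ge c\binom nr^{1/d}$. Since $2p\ge1+d^2/n$, Theorem \ref{formula} gives $\rho^*\ge p/\theta_j\ge c\hr$.
\end{proof}

\section{Phase transition of the exact penalty}

In this section we combine the two bounds and compare the result with the threshold of \cite{BLP}.

\begin{theorem}\label{final}
Let $A$ be standard Gaussian, $b=Ax^*$ and $\delta=0$, and assume {\rm(H)}. There are $c,C>0$, depending only on $K$, such that w.h.p.\ the following statements hold.
\begin{description}
\item[(a)] $\max\{1/\xm,\,c\hr\}\le\rho^*\le\max\{1/\xm,\,C\hr\}$.
\item[(b)] For every $\rho>C\hr$, all global solutions $(x,v)$ of (\ref{pen}) have $x=x^*$.
\end{description}
For $A=A_0+G$, part {\rm(b)} and the upper bound in {\rm(a)} hold with $\binom nr^{1/d}$ in place of $\hr$.
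\end{theorem}
\begin{proof}
Part (b) is Theorem \ref{upper}. If in addition $\rho>1/\xm$, the minimizing $v$ is unique and $\CS^*_\rho=\CS^*$. By Theorem \ref{formula} this gives the upper bound in (a). The lower bound follows from (\ref{trivial}) and Theorem \ref{lower}.
\end{proof}

If $m\ge(1+\eta)r$ for a fixed $\eta>0$, then $\binom nr^{1/d}$ is bounded. So part (b) holds with a parameter that depends on neither $n$ nor $\xm$. For Gaussian $A$, Remark \ref{rem}(b) and (F2) show that noise of level $\delta\le c/\rho^*$ changes the threshold in (a) by at most a factor $2$.

The next corollary covers the Gaussian and uniform signals of the experiments in \cite{BLP}.

\begin{corollary}
Let $A$ be standard Gaussian and let $(r,m,n)$ satisfy the first line of {\rm(H)}. Let the nonzero entries of $x^*$ be i.i.d.\ and independent of $A$, with finite variance and a bounded density that is continuous and positive at $0$. Put
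\[
\omega_n:=\frac{\ln\binom nr}{m-r+1}-\Big(\ln n+\frac32\ln\ln n-\frac12\ln\ln\ln n\Big).
\]
If $\omega_n\to-\infty$, then $\PP(\rho^*=1/\xm)\to1$. If $\omega_n\to+\infty$, then $\rho^*\xm\to\infty$ in probability.
\end{corollary}
\begin{proof}
Let $f_0$ bound the density. Then $\PP(x_{(i)}<s)\le\binom ri(2f_0s)^i\le(2ef_0ns/i)^i$. For $s=K^{-1}(i/n)^K$ and large $K$, this is at most $(i/(2n))^i$, and the sum over $1\le i\le r$ tends to zero. Together with the law of large numbers, this gives (H) w.h.p.\ after enlarging $K$. Also $r\xm$ converges in law to an exponential variable. By Theorem \ref{final}, it remains to show that $\hr/n$ tends to $0$ in the first case and to $\infty$ in the second.

Let $y=d^{-1}\ln\binom nr$, which is of order $n/d$, and let $\psi(y)=e^yy^{-3/2}\sqrt{\ln(e+y)}$. We always have $\hr\ge c\psi(y)$. We have $\hr\le C\psi(y)$ when $d\ge\sqrt n$, which is true in the first case. Finally, $\psi(y-\omega_n)/n\to1$, the derivative of $\ln\psi$ is at least $1/2$ on $[3,\infty)$, and $\psi$ is bounded on $[c,3]$. Both limits follow.
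\end{proof}

\begin{remark}
For standard Gaussian $A$ under (H), w.h.p.\ the threshold of \cite{BLP} satisfies
\[
1/\alpha\ge c\sqrt{n/\ln n}\,/\xm .
\]
To see this, let $|x^*_i|=\xm$. Let $y$ be the least-norm vector with $y_i=0$ and $Ay=Ae_i$, where $e_i$ is the $i$th coordinate vector. By (F2), $\|y\|\le C$ w.h.p. The direction of $y$ is uniform in $e_i^\perp$, so $\|y\|_\infty\le C\sqrt{(\ln n)/n}$ w.h.p. The point $x^*+x^*_i(y-e_i)$ is feasible, and at most $r-1$ of its entries exceed $\xm\|y\|_\infty$ in modulus. Hence $\alpha\le\xm\|y\|_\infty$.
\end{remark}

\section{Conclusions}

We replaced the sufficient threshold in the exact penalty theorem of \cite{BLP} by the least one, and determined its size for Gaussian matrices with linear sparsity. It equals $1/\xm$ whenever that number exceeds $C\hr$, and otherwise it has the order of $\hr$. For Gaussian or uniform amplitudes the change occurs at $m-r\sim\ln\binom nr/\ln n$. By Remark \ref{rem}(a), the same holds for the SCAD and MCP surrogates.

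Some questions remain open. We have not found the constant in front of $\hr$. The matching lower bound is proved only for $A_0=0$ and $m-r\ge\ln n$, and only small noise is covered. Finally, our results describe the global solutions of the penalty problem. They do not assert that the decomposition method of \cite{BLP} finds those solutions when $m$ is close to $r$.

\end{document}
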